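# Computing Lower Bounds on Basket Option Prices by Discretizing Partial Sums: A Short Proof for Integer Weights and Strikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho, Kim and Lee proved that the best portfolio of cash and quoted vanilla calls sub-replicating a basket call can be found in polynomial time when the weights and strikes are polynomially bounded integers. We give a short proof. The partial sums of the basket can be restricted to integers, so sub-replication is certified by a chain of inequalities that telescopes. This yields one explicit linear program of polynomial size, and the equivalence of separation and optimization is no longer needed. Under the same assumptions, the argument also gives their discretization, a faster separation procedure, and their extension to negative weights.

KEYWORDS: Basket option; Sub-replication; Semi-infinite programming; Extended formulation

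## 1 Introduction

A European basket call pays $(\sum_{i=1}^n w_iS_i(T)-K)^+$ at maturity $T$, where the $S_i(T)$ are asset prices, the $w_i$ are weights and $K$ is the strike. Quotes of single-asset calls do not determine its price, but they do bound it. Any portfolio of cash and quoted calls that never pays more than the basket call gives a lower bound, whatever the model. The search for the best such portfolio is a linear program with a constraint for every possible vector of asset prices.

Early work treated special cases. Hobson et al. [6] consider two assets with a continuum of strikes, and d'Aspremont and El Ghaoui [4] give a small linear program when one forward and one call per asset are quoted. Peña et al. [12] reduce the general case to a finite linear program of exponential size. Cho, Kim and Lee [3] then prove polynomial solvability for $n$ assets with $m$ calls each, provided that the weights and strikes are polynomially bounded integers. Later papers address other settings. Neufeld et al. [10] treat piecewise affine payoffs through mixed-integer subproblems, and Abou Daya et al. [1] build sub-replicating portfolios from known marginals, computing the cash position by enumerating a product grid. We know of no earlier simplification of the proof in [3].

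That proof has three stages. An analysis of the bounded and unbounded cells of a hyperplane arrangement leaves exponentially many constraints. These are split into $n+1$ families, each searched by its own dynamic program. The equivalence of separation and optimization then gives the result. Negative weights require a second cell analysis and a further lemma on the unbounded directions.

In this paper, we replace the three stages by a cycle of three short implications. The key observation is that at every relevant price vector, in whichever family it lies, all the partial sums $w_1s_1+\cdots+w_is_i$ are small integers. One system of inequalities between consecutive partial sums therefore covers all the families. The proof of polynomial solvability uses no cell decomposition and no separation algorithm. Its only outside ingredient is that an explicitly written linear program can be solved in polynomial time.

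Several ideas are borrowed. The finite constraint set, the conditions at infinity, and the use of partial sums as states come from [3]. Converting a recursion into a linear program is a standard technique [9]. Padmanabhan et al. [11] apply it, in a way close to ours, to tail probabilities of sums of integer-valued random variables. Moving two coordinates at a time while keeping their weighted sum fixed is familiar from pipage rounding [2].

Section 2.1 contains the whole proof of polynomial solvability. Sections 2.2 and 2.3 recover the results of [3] on separation and on negative weights. Section 3 works through a small example, and Section 4 concludes.

## 2 Solution Approach

### 2.1 Discretizing the partial sums

We work under the assumptions of [3].

**Assumption 1.** For each asset $i=1,\dots,n$, calls with maturity $T$ and strikes $K_{i1}\le\cdots\le K_{im}$ are quoted at prices $c_{i1},\dots,c_{im}$.

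**Assumption 2.** The numbers $w_i>0$, $K_{ij}\ge0$ and $K\ge0$ are integers, bounded by a fixed polynomial in $n$ and $m$.

**Assumption 3.** Trading is frictionless and cash earns no interest.

In statements about running time, the prices are taken to be rational. Consider a portfolio with $z$ units of cash and $y_{ij}$ units of the call on asset $i$ with strike $K_{ij}$. Put

$$
\phi_i(t)=\sum_{j=1}^m (t-K_{ij})^+y_{ij},\qquad \eta_i=\sum_{j=1}^m y_{ij},\qquad G(s)=(w\cdot s-K)^+-\sum_{i=1}^n\phi_i(s_i).
$$

The function $\phi_i$ is continuous and piecewise linear. Its breakpoints lie in $A_i=\{0,K_{i1},\dots,K_{im}\}$, and its final slope is $\eta_i$. The sub-replication problem is

$$
\sup_{z,y}\ \ z+\sum_{i,j}c_{ij}y_{ij}\qquad\text{s.t.}\quad z\le G(s),\quad\forall s\in\mathbb R^n_+. \tag{1}
$$

As in [3], all results concern this program. Its duality with the minimization of the basket price over distributions consistent with the quotes is discussed in [12] and is not used here.

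Call a coordinate $s_i$ *loose* if $s_i\notin A_i$. Let $\mathfrak C_0$ be the set of $s\in\mathbb R^n_+$ that either have no loose coordinate, or have exactly one and satisfy $w\cdot s=K$. The exponentially large linear program of [3] is

$$
\max_{z,y}\ \ z+\sum_{i,j}c_{ij}y_{ij}\qquad\text{s.t.}\quad z\le G(s),\quad\forall s\in\mathfrak C_0,\qquad \eta\le w. \tag{2}
$$

Now set $M=\sum_i|w_i|K_{im}$, $N=\max\{1,M,K\}$ and $\mathcal D=\{0,1,\dots,N\}$. We add a real variable $v_i(x)$ for each $i=0,\dots,n$ and $x\in\mathcal D$, and consider the linear program

$$
\begin{aligned}
\max_{z,y,v}\quad & z+\sum_{i,j}c_{ij}y_{ij}\\
\text{s.t.}\quad & \phi_i\Big(\frac{x'-x}{w_i}\Big)\le v_i(x')-v_{i-1}(x),\quad \forall i\ge1,\ \ \forall x,x'\in\mathcal D\text{ with }\frac{x'-x}{w_i}\ge0,\\
& v_n(x)=(x-K)^+,\quad\forall x\in\mathcal D,\\
& z\le v_0(0),\qquad \eta\le w.
\end{aligned}\tag{3}
$$

One may think of $v_i$ as a claim on the basket of the first $i$ assets. The first constraint says that this claim covers the previous one together with the calls held on asset $i$.

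**Proposition 1** *Under Assumptions 1 to 3, the programs* (1), (2) *and* (3) *admit exactly the same portfolios $(z,y)$.*

**Proof:** (1) $\Rightarrow$ (3). Along the $i$th coordinate axis, $G$ is bounded below and has final slope $w_i-\eta_i$. Hence $\eta\le w$. Put $v_n(x)=(x-K)^+$ and, for $i=n,\dots,1$,

$$
v_{i-1}(x)=\min\Big\{v_i(x')-\phi_i\Big(\frac{x'-x}{w_i}\Big)\ \Big|\ x'\in\mathcal D,\ \frac{x'-x}{w_i}\ge0\Big\}. \tag{4}
$$

The minimum exists because $\mathcal D$ is finite and $x'=x$ is allowed. Only $z\le v_0(0)$ remains to be checked. Starting from $x_0=0$, let $x_i$ be a minimizer in (4) for $x=x_{i-1}$, and put $s_i=(x_i-x_{i-1})/w_i\ge0$. Then $x_n=w\cdot s$, so

$$
v_0(0)=v_n(x_n)-\sum_i\phi_i(s_i)=G(s)\ge z.
$$

(3) $\Rightarrow$ (2). Let $s\in\mathfrak C_0$ and $x_i=\sum_{k\le i}w_ks_k$. If none of $s_1,\dots,s_i$ is loose, then $x_i$ is an integer in $[0,M]$. Otherwise no later coordinate is loose, and $x_i=K-\sum_{k>i}w_ks_k$ is an integer in $[0,K]$. Thus every $x_i$ lies in $\mathcal D$, and

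$$
z+\sum_i\phi_i(s_i)\le v_0(0)+\sum_i\big(v_i(x_i)-v_{i-1}(x_{i-1})\big)=v_n(x_n)=(w\cdot s-K)^+.
$$

(2) $\Rightarrow$ (1). It suffices to move any $s\in\mathbb R^n_+$ into $\mathfrak C_0$ without increasing $G$. If two coordinates $s_i,s_k$ are loose, vary them over the segment on which $s_i,s_k\ge0$ and $w_is_i+w_ks_k$ is unchanged. On this segment $G$ is piecewise linear, so it has a minimizer at an endpoint or a breakpoint. Since the basket payoff is constant on the segment, such a point has $s_i\in A_i$ or $s_k\in A_k$. Moving there reduces the number of loose coordinates.

Repeat until all coordinates, except possibly one, $s_k$, are not loose. Now vary $s_k\ge0$ alone. The final slope of $G$ is $w_k-\eta_k\ge0$, so there is a minimizer at $0$ or at a breakpoint. At that point $s_k\in A_k$ or $w\cdot s=K$, and hence $s\in\mathfrak C_0$. ■

Proposition 1 includes Proposition 1 of [3]. The main result of that paper, its Corollary 3, now follows by counting. Here, solving a program means finding an optimal portfolio or reporting that the objective is unbounded.

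**Corollary 2** *Under Assumptions 1 to 3, the programs* (1) *and* (2) *can be solved in time polynomial in $n$, $m$ and the bit length of the prices. The number of arithmetic operations can be bounded by a polynomial in $n$ and $m$ alone.*

**Proof:** The program (3) has $O(n(m+N))$ variables and $O(nN^2)$ constraints. After its first constraint is multiplied by $w_i$, all constraint coefficients are integers of absolute value at most $\max\{N,w_1,\dots,w_n\}$. By Assumption 2, all these quantities are polynomial in $n$ and $m$. Any polynomial-time algorithm for linear programming, such as [8], gives the first claim. For the second, choose the algorithm of Tardos [13], a polynomial-time algorithm whose number of arithmetic operations is polynomial in the bit length of the constraint matrix alone. ■

### 2.2 Recovering the separation bound

Separation played no role above, but it is useful for cutting-plane methods. Proposition 2 of [3] solves the following problem in $O(nm^2(M+nK))$ operations. The recursion (4) gives a smaller bound.

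**Proposition 3** *Under Assumptions 1 to 3, given any $(z,y)$, one can find $s\in\mathfrak C_0$ with $G(s)<z$, or certify that there is none, in $O(nmN)$ arithmetic operations.*

**Proof:** Suppose first that $\eta\le w$, and compute $v$ by (4). If $z\le v_0(0)$, then $(z,y,v)$ is feasible for (3), so no constraint is violated. Otherwise, following the minimizers gives $s$ with $G(s)=v_0(0)<z$, and the moves in the proof of Proposition 1 carry it into $\mathfrak C_0$. There are $n$ minimizers to find and at most $n$ moves. Since $|A_i|\le N+1$, each of these steps compares $O(N)$ candidates, at a cost of $O(m)$ per candidate.

It remains to compute $v_{i-1}$ from $v_i$ in $O(mN)$ operations. The strikes cut $\mathbb R_+$ into at most $m+1$ closed intervals $I$, on each of which $\phi_i(t)=\alpha t+\beta$. One pass through the strikes gives all these coefficients. The terms of (4) belonging to $I$ have minimum

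$$
\frac{\alpha x}{w_i}-\beta+\min\Big\{v_i(x')-\frac{\alpha x'}{w_i}\ \Big|\ x'\in\mathcal D\cap(x+w_iI)\Big\},
$$

where $\min\emptyset=+\infty$. The last term is the minimum of a fixed array over a window sliding with $x$, so the method of [5, 7] applies. Cut $\mathcal D$ into consecutive blocks as long as the window, the last possibly shorter, using a single block if $I$ is unbounded. Tabulate the prefix and suffix minima of each block. A window meets at most two blocks, each in a prefix or a suffix. Hence all $x$ are handled in $O(N)$ operations per interval.

If $\eta\le w$ fails, the portfolio is already infeasible, but $\mathfrak C_0$ can still be searched at the same cost. Run (4) once allowing only steps with $(x'-x)/w_i\in A_i$. This minimizes $G$ over the points with no loose coordinate. Run it again allowing all steps, but with $v_n(x)=+\infty$ for $x\ne K$. This gives a point with $w\cdot s=K$ at which $G$ is no larger than at any of the remaining points of $\mathfrak C_0$. The two-coordinate moves, which do not use $\eta\le w$, carry it into $\mathfrak C_0$. Finally, compare $z$ with the values of $G$ at the two points found. ■

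### 2.3 Allowing negative weights

Spread options have weights of both signs. In this case we keep the definitions of $M$, $N$ and $\mathfrak C_0$, take $\mathcal D=\{-2N,\dots,2N\}$, and replace $\eta\le w$ in (2) and (3) by

$$
\eta_i\le w_i^+\quad\forall i,\qquad\quad \frac{\eta_i}{w_i}\le\frac{\eta_k}{w_k}\quad\text{whenever }w_i>0>w_k. \tag{5}
$$

With this change, (2) is the linear program in Proposition 4 of [3].

**Proposition 4** *Suppose that Assumptions 1 to 3 hold, except that the $w_i$ are nonzero integers of either sign, polynomially bounded in absolute value. With the changes above, Proposition 1 and Corollary 2 remain true. Moreover, in $O(nmN)$ arithmetic operations one can find a constraint of* (2) *violated by a given $(z,y)$, or certify that there is none.*

**Proof:** Let $\mathbf e_i$ be the $i$th unit vector. From any starting point, the final slope of $G$ in the direction $\mathbf e_i$ is $w_i^+-\eta_i$. For $w_i>0>w_k$, the direction $d=\mathbf e_i/w_i-\mathbf e_k/w_k$ is nonnegative and satisfies $w\cdot d=0$, so the final slope along it is $\eta_k/w_k-\eta_i/w_i$. Thus (5) says exactly that these slopes are nonnegative. Each implication in Proposition 1 needs one adjustment.

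In (1) $\Rightarrow$ (3), the conditions (5) hold because $G$ is bounded below. In (3) $\Rightarrow$ (2), the same two expressions for $x_i$ show that it is an integer with $|x_i|\le M+K\le2N$. In (2) $\Rightarrow$ (1), the segment becomes a half-line with direction $d$ when the two weights have opposite signs. By (5), the minimum on this half-line, and on the half-line of the last move, is still attained at the endpoint or at a breakpoint.

Since (5) has $O(n^2)$ inequalities, the program (3) still has polynomial size. For separation, check (5) in $O(nm)$ operations. Its second part only requires comparing the largest $\eta_i/w_i$ over positive weights with the smallest over negative weights. If (5) holds, the first two paragraphs of the proof of Proposition 3 apply unchanged. ■

## 3 A Numerical Example

A case that can be checked by hand shows why we discretize partial sums rather than asset prices. Let $w=(1,2)$ and $K=2$, with strikes $0$ and $1$ for both assets, so that $N=3$. Consider the portfolio

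$$
z=-1,\qquad \phi_1(t)=t-(t-1)^+,\qquad \phi_2(t)=t.
$$

It satisfies $\eta\le w$, and its payoff $\min\{s_1,1\}+s_2-1$ is at most $(s_1+2s_2-2)^+$ at every nonnegative integer vector $s$. Table 1 lists the output of (4).

Table 1: Values of the recursion in the example.

| $x$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $v_2(x)$ | $0$ | $0$ | $0$ | $1$ |
| $v_1(x)$ | $-1$ | $-1/2$ | $0$ | $1$ |
| $v_0(x)$ | $-3/2$ | $-1$ | $0$ | $1$ |

Since $v_0(0)=-3/2<z$, the portfolio does not sub-replicate. The minimizers are the integers $x_1=1$ and $x_2=2$, which correspond to the fractional price vector $s=(1,1/2)$. There the portfolio pays $1/2$ and the basket call pays nothing. Once the cash position is lowered to $-3/2$, the same table certifies sub-replication on all of $\mathbb R^2_+$.

## 4 Conclusion

For polynomially bounded integer weights and strikes, the sub-replicating portfolios of a basket call are the projection of an explicit polyhedron of polynomial size. The proof consists of one recursion, one telescoping sum and a sequence of one-dimensional minimizations. It gives the discretization and the polynomial solvability established in [3], and it extends to weights of both signs after a computation of slopes.

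We have not run computational experiments. The program (3) grows quadratically in $N$, so for large strikes it may be faster to generate constraints of (2) by Proposition 3. Comparing the two approaches on market data is left for future work.

## References

[1] Abou Daya, M.H., Bernard, C., Vanduffel, S.: Feasible sub-replicating portfolios for basket options via the block rearrangement algorithm. arXiv:2611.26119 (2026)

[2] Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. Journal of Combinatorial Optimization. 8, 307–328 (2004)

[3] Cho, H., Kim, K.-K., Lee, K.: Computing lower bounds on basket option prices by discretizing semi-infinite linear programming. Optimization Letters. doi:10.1007/s11590-015-0987-z (2016)

[4] d'Aspremont, A., El Ghaoui, L.: Static arbitrage bounds on basket option prices. Mathematical Programming, Series A. 106, 467–489 (2006)

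[5] Gil, J., Werman, M.: Computing 2-D min, median, and max filters. IEEE Transactions on Pattern Analysis and Machine Intelligence. 15, 504–507 (1993)

[6] Hobson, D., Laurence, P., Wang, T.-H.: Static-arbitrage optimal subreplicating strategies for basket options. Insurance: Mathematics and Economics. 37, 553–572 (2005)

[7] van Herk, M.: A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. Pattern Recognition Letters. 13, 517–521 (1992)

[8] Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica. 4, 373–395 (1984)

[9] Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Operations Research. 38, 127–138 (1990)

[10] Neufeld, A., Papapantoleon, A., Xiang, Q.: Model-free bounds for multi-asset options using option-implied information and their exact computation. Management Science. 69, 2051–2068 (2023)

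[11] Padmanabhan, D., Ahipasaoglu, S.D., Ramachandra, A., Natarajan, K.: Extremal probability bounds in combinatorial optimization. arXiv:2109.01591 (2021)

[12] Peña, J., Vera, J.C., Zuluaga, L.F.: Static-arbitrage lower bounds on the prices of basket options via linear programming. Quantitative Finance. 10, 819–827 (2010)

[13] Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Operations Research. 34, 250–256 (1986)
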